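# On the size of efficiently computable multipliers for mathematical programs with complementarity constraints under an error bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In smooth nonlinear programming, an error bound is enough to keep the multipliers of the safeguarded augmented Lagrangian method bounded. We show that, unless P = NP, no polynomial-time method can turn an error bound into small multipliers for mathematical programs with complementarity constraints (MPCCs), and we determine the best multiplier size that can be guaranteed. We consider problems with a known feasible point and Lipschitz data and derivatives, scaled so that the objective is 1-Lipschitz and can decrease by at most one. Let $\varepsilon$ and $\delta\in(0,1)$ be the tolerances for feasibility and stationarity, and let $\gamma\in(0,1)$. Multipliers of norm at most $(1+\gamma)(1-\delta)/\varepsilon$ can be computed without any constraint qualification. For small $\varepsilon$, reaching $(1-\gamma)(1-\delta)/\varepsilon$ is NP-hard. This holds even for a convex objective, affine constraint functions and weak stationarity, under a global error bound whose modulus $O(1/\gamma)$ is independent of $\varepsilon$ and of the dimension. More generally, a nonincreasing bound $b\ge1$ on the multipliers as a function of the infeasibility is attainable if $\int_0^\varepsilon b>1-\delta$. It is NP-hard to attain if $\int_0^\varepsilon b<1-\delta$, on problems with an error bound and at most one nonlinear constraint, which depends on $b$. The lower bounds rely on Paradise's smooth and strong probabilistically checkable proofs.

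## 1 Introduction

We study the problem

$$\min_w f(w)\quad\text{s.t.}\quad h(w)=0,\quad g(w)\le0,\quad 0\le G(w)\perp H(w)\ge0. \tag{1}$$

The augmented Lagrangian (AL) method of Guo and Deng [9] adds slack variables $y=G(w)$, $z=H(w)$ and keeps $0\le y\perp z\ge0$ in its subproblems; see also [11]. Andreani, da Rosa and Secchin [1] proved that its multipliers are bounded along subsequences converging to a feasible point that satisfies one of three quasi-normality conditions, called sMPCC-QN, sMPCC-RQN and MPCC-QN. They also showed that, for locally Lipschitz gradients, the first two imply an error bound relative to the complementarity set.

It is natural to try to replace these conditions by the error bound itself. Without complementarity constraints this succeeds. For constraints with locally Lipschitz derivatives, the error bound is equivalent to relaxed quasi-normality and is the weakest constraint qualification (CQ) that bounds the multipliers [2]. The corresponding questions for MPCCs are raised at the end of [1]. The equivalence does not carry over literally, since the system in [1, Example 3] satisfies the error bound and violates sMPCC-RQN. This leaves open what the error bound can do for the multipliers, possibly with a better method. The next example shows the difficulty.

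**Example 1.** *For $\eta\in(0,1]$, consider*

$$\min\ -t\quad\text{s.t.}\quad z-\eta t=0,\quad y=0,\quad t\ge0,\quad 0\le y\perp z\ge0.$$

*The distance from $(t,y,z)$ to the feasible point $(t_+,0,\eta t_+)$ is at most three times the Euclidean constraint violation, whatever $\eta$ is. However, $(1/(\rho\eta^2),0,0)$ is M-stationary for the AL subproblem with penalty parameter $\rho$ and zero shifts, and its multiplier estimate has norm $1/\eta$.*

Here the large multiplier appears because the iterate stays on the branch $z=0$, while the nearby feasible points lie on the other branch. An inner solver that tries to increase $z$ escapes at once. One may therefore hope that a better inner solver, or a restoration phase, always removes the problem. We prove that no polynomial-time procedure does, unless P = NP.

Our results concern problems with a known feasible point, normalized as in Assumption A below.

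- *A sharp threshold for affine constraints.* Multipliers of norm $(1+\gamma)(1-\delta)/\varepsilon$ are computable without a CQ (Theorem 1). For small $\varepsilon$, those of norm $(1-\gamma)(1-\delta)/\varepsilon$ are NP-hard to compute under a global error bound with modulus $O(1/\gamma)$ (Corollary 1). With a convex set in place of the complementarity set, the same error bound gives multipliers of norm $O(1/\gamma)$ for every $\varepsilon$.

- *An integral criterion for multiplier growth.* Whether a nonincreasing bound $b\ge1$ on the multipliers can be met is decided by comparing $\int_0^\varepsilon b$ with $1-\delta$, except in the case of equality (Theorems 1 and 3). For example, write $R$ for the infeasibility. The bound $1/(R\log(1/R))$ is attainable without a CQ. Going below $1/(4R\log^2(1/R))$ with $R\le1/16$ and $\delta=1/2$ is NP-hard on one explicit family, whose error bound modulus is an absolute constant (Corollary 2).

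- *An exponential lower bound.* Under the exponential time hypothesis, time $2^{\Omega(m)}$ is needed to avoid multipliers of size $2^{m-2}$ at tolerance $\varepsilon=2^{-m}$, on affine problems with $m$ complementarity pairs and modulus $O(m)$ (Corollary 3).

The closest negative results that we know concern particular methods. The necessity of the error bound in [2] refers to the safeguarded AL method. Kanzow and Krüger [12] extend the sufficiency part to objectives with a locally Lipschitz nonsmooth term, and show by example that a discontinuous term can make the multipliers of that method diverge. Birgin and Martínez [3] give counterexamples to B-stationarity of the limit points of AL methods that keep complementarity in the subproblems. To our knowledge, no lower bound on multiplier size that is valid for all polynomial-time methods was available under an error bound.

Encoding Boolean variables by complementarity pairs is classical [4]. The difficulty here is that the instances must satisfy an error bound with a dimension-free modulus. We obtain it from the *stable* formulas considered by Friggstad, Khodamoradi and Salavatipour [6], whose hardness was proved by Paradise [13], building on [5]. Stability is a discrete error bound, and we transfer it to a system of complementarity constraints. Our upper bound is elementary. It adapts the familiar use of a feasible starting point in the complexity analysis of penalty methods [8]; see [7] for such bounds under a Polyak–Łojasiewicz condition.

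Section 2 fixes the setting. Section 3 proves the upper bound and section 4 the lower bounds. Section 5 discusses their scope.

**Notation.** Vector norms are Euclidean and matrix norms are spectral. We write $a_+=\max\{a,0\}$, componentwise for vectors, and $\mathbf 1$ for a vector of ones. The symbol $\nabla c$ denotes the transposed Jacobian of $c$, and $P_X$ is the possibly set-valued projection onto $X$. Logarithms are natural.

## 2 Preliminaries

As in [1, 9], we put $x=(w,y,z)$ and include the equations $y-G(w)=0$ and $z-H(w)=0$ in $h$. Problem (1) becomes

$$\min f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le0,\quad x\in X, \tag{MPCC}$$

where $X=\{(w,y,z)\in\mathbb R^{n+2m}\mid 0\le y\perp z\ge0\}$. Let $\Omega$ be its feasible set, and define

$$c=(h,g),\qquad r(x)=(h(x),g(x)_+),\qquad R(x)=\|r(x)\|.$$

A statement about the size of multipliers requires a normalization.

**Assumption A.** *We have $\|\nabla f\|\le1$ and $\|\nabla c\|\le2$ everywhere, and $\nabla f$, $\nabla c$ are $L$-Lipschitz for some $L\ge1$. A point $x^0\in\Omega$ is given, and $f(x^0)-\inf_Xf\le1$.*

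Other finite values of these constants reduce to the ones above by rescaling $f$, $x$ and $c$.

**Definition 1.** *The* global error bound *holds with modulus $\kappa$ if $\operatorname{dist}(x,\Omega)\le\kappa R(x)$ for all $x\in X$.*

This implies the local error bound of [1, Definition 8] at every feasible point.

Let $N_{\lim}(x)$ be the limiting normal cone to $X$ at $x$. Its elements have zero $w$-component, and it contains $q-x$ whenever $x\in P_X(q)$ [14, Chapter 6].

**Definition 2.** *Let $x\in X$ satisfy $R(x)\le\varepsilon$, and let $\xi=(\lambda,\mu)$ with $\mu\ge0$. We call $(x,\xi)$*

- *a* weak $(\varepsilon,\delta)$-pair *if $\|\nabla_wf(x)+\nabla_wc(x)\xi\|\le\delta$;*
- *an* M-$(\varepsilon,\delta)$-pair *if $\mu_j=0$ whenever $g_j(x)<0$, and $\operatorname{dist}(-\nabla f(x)-\nabla c(x)\xi,N_{\lim}(x))\le\delta$.*

Every M-pair is a weak pair. The weak notion asks less than approximate W-stationarity, because it ignores the derivatives with respect to $y$ and $z$. We prove upper bounds for M-pairs and lower bounds for weak pairs. For $\delta\ge1$ the pair $(x^0,0)$ is an M-pair, so only $\delta<1$ is of interest.

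**Definition 3.** *A* budget *is a nonincreasing function $b:(0,\varepsilon]\to[1,\infty)$, with $b(0):=\lim_{a\downarrow0}b(a)\in[1,\infty]$. A pair $(x,\xi)$* respects *$b$ if $\|\xi\|\le b(R(x))$.*

A constant budget asks for bounded multipliers. An unbounded one lets them grow at a prescribed rate as feasibility improves.

### 2.1 Two standard consequences of the error bound

The following observations show what one would like to achieve.

**Proposition 1.** *Suppose that Assumption A and the global error bound with modulus $\kappa$ hold. Let $\rho>0$, $Q=f+\frac\rho2R^2$ and $\xi=\rho r(x)$.*

1. *If $x$ minimizes $Q$ over $X$, then $(x,\xi)$ is an M-$(2\kappa/\rho,0)$-pair and $\|\xi\|\le2\kappa$.*
2. *If $c$ is affine and $X$ is replaced by a closed convex set, then $\|\xi\|\le(1+\delta)\kappa$ at every $x\in X$ with $\operatorname{dist}(-\nabla Q(x),N_{\lim}(x))\le\delta$.*

*Proof.* Let $\bar x\in P_\Omega(x)$ and $R=R(x)$, so that $\|\bar x-x\|\le\kappa R$.

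In item 1, $f(x)+\rho R^2/2\le f(\bar x)\le f(x)+\kappa R$, which gives $\rho R\le2\kappa$. Stationarity follows from $\nabla Q=\nabla f+\nabla c\,\xi$.

In item 2, convexity gives $\nabla Q(x)^t(\bar x-x)\ge-\delta\kappa R$. Also $\xi^t\nabla c(x)^t(\bar x-x)=\xi^t(c(\bar x)-c(x))\le-\rho R^2$. Hence $\rho R^2\le(1+\delta)\kappa R$. □

For convex $f$ and affine $c$, the minimization in item 1 splits into $2^m$ convex problems, one for each branch of $X$.

## 3 Multipliers attainable without a constraint qualification

Fix $\delta\in(0,1)$ and a budget with $\int_0^\varepsilon b>1-\delta$, where the integral may be infinite. There is a continuous piecewise linear function $\zeta:[0,\infty)\to[0,\infty)$ with rational data such that

$$\zeta(0)=0,\qquad \zeta\le b\ \text{ on }(0,\varepsilon],\qquad \zeta=0\ \text{ on }[\varepsilon,\infty),\qquad \int_0^\varepsilon\zeta>1-\delta.$$

To obtain it, take a step function below $b$ with integral larger than $1-\delta$, and replace each step by a slightly smaller trapezoid.

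Put $Z(a)=\int_0^a\zeta$ and choose $\theta\in(0,\delta]$ with $Z(\varepsilon)\ge1-\delta+3\theta$. Define

$$F(x)=(1-\delta+\theta)f(x)+Z(R(x)),\qquad \xi(x)=\zeta(R(x))\frac{r(x)}{R(x)},$$

with $\xi(x)=0$ when $R(x)=0$. Then $\nabla F=(1-\delta+\theta)\nabla f+\nabla c\,\xi$.

Let $L_\zeta$ be the Lipschitz constant of $\zeta$. Since $0\le\zeta(a)\le L_\zeta a$, the law of cosines shows that $r\mapsto\zeta(\|r\|)r/\|r\|$ is $L_\zeta$-Lipschitz. Under Assumption A, $\nabla F$ is therefore Lipschitz with constant

$$\ell=L(1+\max\zeta)+4L_\zeta.$$

---

**Algorithm 1** Penalty method with a prescribed budget

Start from the feasible point $x^0$ and set $j\leftarrow0$.

*Step 1.* Take $d^j$ with $\|d^j-\nabla F(x^j)\|\le\theta/16$, and compute $x^{j+1}\in P_X(x^j-d^j/(2\ell))$.

*Step 2.* If $\|x^{j+1}-x^j\|\le\theta/(4\ell)$, return $(x^{j+1},\xi(x^{j+1}))$. Otherwise set $j\leftarrow j+1$ and go to Step 1.

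---

**Theorem 1.** *Suppose that Assumption A holds and $\int_0^\varepsilon b>1-\delta$. Then Algorithm 1 returns an M-$(\varepsilon,\delta)$-pair that respects $b$ after at most $1+64\ell/\theta^2$ iterations. This number depends only on $b$, $\delta$ and $L$.*

*Proof.* Write $\Delta=x^{j+1}-x^j$. Comparing $x^{j+1}$ with $x^j\in X$ in the projection gives $(d^j)^t\Delta\le-\ell\|\Delta\|^2$. Thus

$$F(x^{j+1})\le F(x^j)+\frac\theta{16}\|\Delta\|-\frac\ell2\|\Delta\|^2.$$

Every iteration but the last decreases $F$ by at least $\ell\|\Delta\|^2/4\ge\theta^2/(64\ell)$. The last one increases it by at most $\theta$. Since $F(x^0)-\inf_XF\le1$, the iteration bound follows.

At the returned point $x$,

$$Z(R(x))\le(1-\delta+\theta)(f(x^0)-f(x))+\theta\le1-\delta+2\theta<Z(\varepsilon).$$

Hence $R(x)<\varepsilon$ and $\|\xi(x)\|=\zeta(R(x))\le b(R(x))$. The conditions on $\mu$ hold by the definition of $\xi$.

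Finally, $-d^j-2\ell\Delta\in N_{\lim}(x)$, so

$$\operatorname{dist}(-\nabla F(x),N_{\lim}(x))\le\theta/16+3\ell\|\Delta\|\le13\theta/16.$$

The vector $\nabla f(x)+\nabla c(x)\xi(x)$ differs from $\nabla F(x)$ by at most $\delta-\theta$ in norm. The stationarity residual is thus at most $\delta-3\theta/16$. □

For the constant budget $(1+\gamma)(1-\delta)/\varepsilon$, one can take for $\zeta$ a single trapezoid with ramps of width $\gamma\varepsilon/4$. For fixed $\gamma$, $\delta$ and $L$, this gives $O(\varepsilon^{-2})$ iterations.

For a fixed budget and fixed $L$, the method also runs in polynomial time in the bit model whenever $f$, $c$ and their derivatives can be approximated in polynomial time. Indeed, the error allowed in $d^j$ lets us place $x^j-d^j/(2\ell)$ on a fixed rational grid, and projecting onto $X$ only sets coordinates to zero. The margin $3\theta/16$ lets us round the final multiplier towards zero.

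## 4 Lower bounds under the error bound

### 4.1 Stable systems of sign equations

The variables of a formula are understood to be those that occur in it. A satisfiable 3CNF formula is *$\alpha$-stable* if every assignment at relative Hamming distance $d$ from the set of satisfying assignments violates at least a fraction $\alpha d$ of the clauses. We use the following consequence of the existence of smooth and strong probabilistically checkable proofs.

**Theorem 2** (Paradise [13]). *There are constants $\alpha\in(0,1)$ and $D\in\mathbb N$ for which it is NP-hard to distinguish the following two cases, given a 3CNF formula in which each variable occurs in at most $D$ clauses:*

- *the formula is satisfiable and $\alpha$-stable;*
- *every assignment violates at least a fraction $\alpha$ of the clauses.*

We first convert formulas into linear equations in sign variables.

**Definition 4.** *Let $\beta\ge1$ be an integer. Let $C$ be an integer $M\times m$ matrix with $M\le m$, $m$ a perfect square and $\|C\|\le\beta$. Put $S=\{s\in\{\pm1\}^m\mid Cs=\mathbf 1\}$. We say that $C$ is* $\beta$-stable *if $S\ne\emptyset$ and*

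$$\operatorname{dist}(s,S)\le\beta\|Cs-\mathbf 1\|\quad\text{for all }s\in\{\pm1\}^m.$$

*A vector $s\in\{\pm1\}^m$ is* good *if $\beta\|Cs-\mathbf 1\|<\sqrt m$.*

**Lemma 1.** *Consider a 3CNF formula with $M$ clauses in which each variable occurs in at most $D$ clauses. Let $\alpha\in(0,1]$, and let $\beta\ge\sqrt{15D/\alpha}$ be an integer. One can construct in polynomial time a matrix $C$ as in Definition 4, with $m\le20M$, such that:*

1. *if the formula is satisfiable and $\alpha$-stable, then $C$ is $\beta$-stable;*
2. *if every assignment violates at least $\alpha M$ clauses, then no sign vector is good.*

*Proof.* The formula has $N\le3M$ variables. Represent true by $+1$ and false by $-1$, and write each clause with three literals, repeating one if necessary. For the $j$-th clause, with literals $l_{j1},l_{j2},l_{j3}$, introduce two new signs and the equation

$$l_{j1}+l_{j2}+l_{j3}+s_j'+s_j''=1.$$

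The new signs can be chosen to satisfy this equation exactly when the clause is true. Add zero columns so that the number $m$ of signs is a perfect square, with $m\le4(N+2M)\le20M$. The absolute row sums of $C$ are at most $5$ and its absolute column sums are at most $3D$. Therefore $\|C\|^2\le15D\le\beta^2$.

Suppose that $s$ violates $k$ equations. All entries of $Cs$ are odd, so $\|Cs-\mathbf 1\|^2\ge4k$. The assignment contained in $s$ violates at most $k$ clauses.

In case 2 we obtain $\|Cs-\mathbf 1\|^2\ge4\alpha M\ge\alpha m/5\ge m/\beta^2$.

In case 1, flipping at most $kN/(\alpha M)\le3k/\alpha$ variables gives a satisfying assignment. At most $k+3Dk/\alpha$ equations were violated or contain a flipped variable. Each of them is repaired by changing at most its two new signs. So at most $11Dk/\alpha$ signs change in total, and

$$\operatorname{dist}(s,S)^2\le44Dk/\alpha\le\beta^2\|Cs-\mathbf 1\|^2.\qquad\square$$

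Except in Corollary 3, $\beta$ is from now on the absolute constant obtained from Theorem 2 and Lemma 1.

### 4.2 A family of MPCCs

Fix a rational $\sigma\in(0,1/2]$ and a differentiable function $\psi:\mathbb R\to\mathbb R$ such that

$$\psi(0)=0,\qquad0\le\psi'\le1,\qquad\psi'\text{ is Lipschitz}. \tag{2}$$

Let $f_\sigma$ be the convex piecewise quadratic function defined by

$$f_\sigma'(t)=-\min\{1,(1-t)_+/\sigma\},\qquad f_\sigma(1)=0.$$

Thus $f_\sigma\ge0$, $f_\sigma(0)\le1$, and $f'_\sigma(t)=-1$ for $t\le1-\sigma$.

Given $C$ as in Definition 4, put $\nu=\sigma/(10\beta^2)$. Let $e\in\mathbb R^m$ and $e'\in\mathbb R^M$ have all entries equal to $1/\sqrt m$. In the variables $w=(t,\tau,v)\in\mathbb R\times\mathbb R\times\mathbb R^m$, consider

$$\begin{aligned}\min\ &f_\sigma(t)\\ \text{s.t. }&\nu\tau-\psi(t)=0,\qquad\beta^{-1}(Cv-\tau e')=0,\qquad-t\le0,\\&0\le\tfrac12(\tau e+v)\perp\tfrac12(\tau e-v)\ge0.\end{aligned}\tag{$\mathrm P_C$}$$

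Complementarity forces $v=\tau s/\sqrt m$ for a sign vector $s$, and $\tau>0$ then forces $Cs=\mathbf 1$. So a feasible point with $\psi(t)>0$ contains a solution of the sign system.

After adding slacks, write $x=(t,u)$ with $u=(\tau,v,y,z)$. The constraints that do not involve $t$ read $Au=0$, where

$$Au=\Big(y-\tfrac12(\tau e+v),\ \ z-\tfrac12(\tau e-v),\ \ \beta^{-1}(Cv-\tau e')\Big).$$

For $x\in X$, define the sign vector $s(x)$ by $s_i(x)=1$ if $z_i=0$ and $s_i(x)=-1$ otherwise. For any sign vector $s$, put $\hat s=s/\sqrt m$ and

$$u_s=\Big(1,\ \hat s,\ \tfrac12(e+\hat s),\ \tfrac12(e-\hat s)\Big).$$

Direct computation gives

$$\|u_s\|^2=3,\qquad\|u_s-u_{s'}\|^2=\frac{3\|s-s'\|^2}{2m},\qquad\|Au_s\|=\frac{\|Cs-\mathbf 1\|}{\beta\sqrt m}. \tag{3}$$

**Lemma 2.** *We have $\|A\|\le\sqrt3$. Moreover, for $x=(t,u)\in X$ and $s=s(x)$,*

$$\|u-\tau_+u_s\|\le\sqrt6\,\|Au\|\qquad\text{and}\qquad\tau_+\|Cs-\mathbf 1\|\le6\beta\sqrt m\,\|Au\|.$$

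*Proof.* Put $p=y+z$, $q=y-z$, $a_1=\|p-\tau e\|$ and $a_2=\|q-v\|$. The first two blocks of $Au$ have total squared norm

$$\tfrac12(a_1^2+a_2^2)\le2\|y\|^2+2\|z\|^2+\tau^2+\|v\|^2.$$

The third has squared norm at most $2\|v\|^2+2\tau^2$. This proves $\|A\|\le\sqrt3$.

Now let $x\in X$. Then $p\ge0$ and $q_i=s_ip_i$ for all $i$. Consequently,

$$a_3:=\|p-\tau_+e\|=\|q-\tau_+\hat s\|\qquad\text{satisfies}\qquad a_3^2+(\tau_+-\tau)^2\le a_1^2.$$

The $(y,z)$-block of $u-\tau_+u_s$ has norm $a_3$, and its $v$-block has norm at most $a_2+a_3$. Hence

$$\|u-\tau_+u_s\|^2\le a_1^2+(a_1+a_2)^2\le3(a_1^2+a_2^2)\le6\|Au\|^2.$$

It follows that $\tau_+\|Au_s\|\le(1+\sqrt{18})\|Au\|\le6\|Au\|$. By (3), this is the last assertion. □

The next result contains both sides of the reduction. Stability gives an error bound, while a sign pattern that is not good restricts $t$ and forces a large multiplier.

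**Proposition 2.** *Let $\sigma$ and $\psi$ be as above.*

1. *Problem $(\mathrm P_C)$ satisfies Assumption A with $x^0=0$ and with $L$ the larger of $1/\sigma$ and the Lipschitz constant of $\psi'$.*
2. *If $C$ is $\beta$-stable, then the global error bound holds with modulus $50\beta^2/\sigma$. In addition, $(\mathrm P_C)$ has a global minimizer that is stationary with all multipliers equal to zero.*
3. *Let $(x,\xi)$ be a weak $(\varepsilon,\delta)$-pair such that $s(x)$ is not good. Then*

$$\psi(t)\le(1+\sigma)R(x), \tag{4}$$

*and, if $t\le1-\sigma$,*

$$\|\xi\|\,\psi'(t)\ge1-\delta. \tag{5}$$

*Proof.* *Item 1.* For a direction $d=(d_t,d_u)$,

$$\|\nabla c(x)^td\|^2=\|Ad_u\|^2+(\nu d_\tau-\psi'(t)d_t)^2+d_t^2\le3\|d_u\|^2+2\nu^2d_\tau^2+3d_t^2\le4\|d\|^2.$$

The other requirements follow from (2) and the definition of $f_\sigma$.

*Item 2.* Let $x\in X$, $R=R(x)$ and $s=s(x)$. Take $s^*\in S$ nearest to $s$. By (3), stability and Lemma 2,

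$$\|u-\tau_+u_{s^*}\|\le\sqrt6R+\sqrt{3/2}\,\frac{\beta\tau_+\|Cs-\mathbf 1\|}{\sqrt m}\le\big(\sqrt6+6\sqrt{3/2}\,\beta^2\big)R\le10\beta^2R.$$

Set $\bar\tau=\psi(t_+)/\nu\ge0$. The point $\bar x=(t_+,\bar\tau u_{s^*})$ is feasible. We have $|t-t_+|\le R$ and

$$|\bar\tau-\tau_+|\le|\bar\tau-\tau|\le\frac{|\psi(t_+)-\psi(t)|+|\psi(t)-\nu\tau|}{\nu}\le\frac{2R}\nu.$$

Since $1/\nu\ge20\beta^2$, we conclude that

$$\|x-\bar x\|\le\Big(1+10\beta^2+\frac{2\sqrt3}\nu\Big)R\le\frac5\nu R=\frac{50\beta^2}\sigma R.$$

The feasible point $(1,\psi(1)u_{s^*}/\nu)$ is an unconstrained minimizer of the objective, which proves the second statement.

*Item 3.* As $s(x)$ is not good, Lemma 2 gives $\tau_+\le6\beta^2R(x)$. Hence

$$\psi(t)\le|\psi(t)-\nu\tau|+\nu\tau_+\le(1+\sigma)R(x).$$

Let $\lambda_0$ be the multiplier of $\nu\tau-\psi(t)=0$, and let $\mu\ge0$ be that of $-t\le0$. For $t\le1-\sigma$, the derivative of the Lagrangian with respect to $t$ is $-1-\lambda_0\psi'(t)-\mu$. It is at least $-\delta$, so $-\lambda_0\psi'(t)\ge1-\delta$. □

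Only the derivative with respect to $t$ was used, and $t$ does not enter the complementarity constraints. The bound (5) is thus unaffected by the way a method attaches multipliers to those constraints.

### 4.3 Hardness of computing small multipliers

In what follows, $\sigma$ and $\psi$ specify the family, and the input of an algorithm is $C$. Any work spent evaluating $\psi$ counts towards the running time.

**Lemma 3.** *Suppose that a polynomial-time algorithm, for all but finitely many $\beta$-stable matrices $C$, outputs a list of points containing some $x\in X$ with $s(x)$ good. Then P = NP.*

*Proof.* The finitely many exceptions can be stored in a table. Given a formula as in Theorem 2, construct $C$ by Lemma 1 and run the algorithm, stopping it if it exceeds its polynomial time bound. Accept if one of the points produced has a good sign vector, which is checked in integer arithmetic. In the first case of Theorem 2 we accept. In the second case no good vector exists, so we reject. □

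We can now prove the converse of Theorem 1.

**Theorem 3.** *Let $\delta\in(0,1)$, let $\gamma\in(0,1)$ be rational, and let $b$ be a budget with*

$$\int_0^\varepsilon b\le(1-\gamma)(1-\delta).$$

*Put $\sigma=\gamma/5$. There is a convex function $\psi$ satisfying (2), independent of $C$, with the following properties.*

1. *For every $\beta$-stable $C$, problem $(\mathrm P_C)$ satisfies Assumption A with $L=5/\gamma$ and the global error bound with modulus $250\beta^2/\gamma$.*
2. *Unless P = NP, no polynomial-time algorithm returns, for every $\beta$-stable $C$, a weak $(\varepsilon,\delta)$-pair of $(\mathrm P_C)$ that respects $b$.*

*Proof.* Put $\varepsilon'=(1+\sigma)\varepsilon$ and

$$\tilde b(a)=\frac{1+\sigma}{1-\delta}\,b\Big(\frac a{1+\sigma}\Big)\qquad(0<a\le\varepsilon'),$$

extended by the constant $\tilde b(\varepsilon')$ for $a>\varepsilon'$. The function $B(a)=\int_0^a\tilde b$ is concave and increasing, with slopes at least one. Moreover,

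$$B(\varepsilon')\le(1+\sigma)^2(1-\gamma)\le(1+3\sigma)(1-5\sigma)\le1-2\sigma. \tag{6}$$

Let $\varphi=B^{-1}$ on $[0,\infty)$ and $\varphi=0$ on $(-\infty,0]$. This function is convex, nondecreasing and 1-Lipschitz. We take for $\psi$ its Moreau envelope,

$$\psi(t)=\min_{t'}\Big\{\varphi(t')+\frac{(t-t')^2}{2\sigma}\Big\}.$$

By the standard properties of this envelope [14], $\psi$ is convex and $\psi'$ is $(1/\sigma)$-Lipschitz. The minimizer $\hat t$ satisfies

$$\psi'(t)=\frac{t-\hat t}\sigma\in\partial\varphi(\hat t)\subset[0,1],\qquad\psi(t)=\varphi(\hat t)+\frac\sigma2\psi'(t)^2. \tag{7}$$

Also $\psi(0)=0$. So (2) holds, and item 1 follows from Proposition 2.

By Lemma 3, it remains to show that $s(x)$ is good for every weak $(\varepsilon,\delta)$-pair $(x,\xi)$ that respects $b$. Suppose that it is not, and put $a=(1+\sigma)R(x)\le\varepsilon'$. By (4) and (7), $\varphi(\hat t)\le a$, so $\hat t\le B(\varepsilon')$. Then (6) and (7) give $t\le\hat t+\sigma\le1-\sigma$. Therefore (5) holds, and in particular $\psi'(t)>0$.

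This forces $\hat t\ge0$ and, by (4) and (7), the strict inequality $\varphi(\hat t)<a$. The subgradient inequality for $\varphi$ at $\hat t$, evaluated at $B(a)$, yields

$$a-\varphi(\hat t)\ \ge\ \psi'(t)\,(B(a)-\hat t)\ =\ \psi'(t)\int_{\varphi(\hat t)}^a\tilde b\ \ge\ \psi'(t)\,\tilde b(a)\,(a-\varphi(\hat t)).$$

Thus $\psi'(t)\tilde b(a)\le1$, and

$$\|\xi\|\,\psi'(t)\le b(R(x))\,\psi'(t)\le\frac{1-\delta}{1+\sigma}<1-\delta.$$

This contradicts (5). □

For an arbitrary budget we do not claim that $\psi$ is easy to evaluate. In the next three results all data are explicit. We begin with constant budgets, for which no nonlinear constraint is needed.

**Corollary 1.** *Let $\varepsilon,\delta,\gamma\in(0,1)$ be rational, with $\varepsilon\le(1-\gamma)(1-\delta)$. Consider MPCCs with rational affine functions $h,g,G,H$ and objective $f_{\gamma/5}$ that satisfy Assumption A and the global error bound with modulus $250\beta^2/\gamma$. On this class it is NP-hard to find a weak $(\varepsilon,\delta)$-pair with*

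$$\|\xi\|\le\frac{(1-\gamma)(1-\delta)}\varepsilon.$$

*Proof.* Take $\sigma=\gamma/5$ and $\psi(t)=\eta t$, where

$$\eta=\frac{\varepsilon}{(1+\sigma)(1-\gamma)}\le1.$$

By Proposition 2, the problems $(\mathrm P_C)$ with $\beta$-stable $C$ belong to the class. They can be written down in polynomial time.

Let $(x,\xi)$ be a weak pair with $s(x)$ not good. By (4) and the estimate in (6), $t\le(1+\sigma)^2(1-\gamma)\le1-\sigma$. Then (5) gives

$$\|\xi\|\ge\frac{1-\delta}\eta>\frac{(1-\gamma)(1-\delta)}\varepsilon.$$

So any pair within the stated bound has a good sign vector, and Lemma 3 applies. □

With $\gamma=\delta=1/2$, both the modulus and $L$ are absolute constants, while the threshold $1/(4\varepsilon)$ is arbitrarily large. Hence, unless P = NP, no method that runs in polynomial time for each fixed tolerance can bound its multipliers by a function of $\kappa$ and $L$. This is the contrast with Proposition 1.

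These instances are also covered by [1]. Affine data satisfy MPCC-QN at every feasible point. Indeed, a combination of the constraints violating [1, Definition 3] would be an affine function with zero gradient that vanishes at the point and is positive along a sequence. So [1, Theorem 5] bounds the multipliers of the Guo–Deng method on each instance. Corollary 1 shows that no polynomial-time variant makes that bound depend only on the error bound modulus and $L$, unless P = NP.

The instances above depend on $\varepsilon$. With one nonlinear constraint, a single family works at all small tolerances simultaneously.

**Corollary 2.** *Let $\sigma=1/2$. Let $\psi(t)=0$ for $t\le0$ and $\psi(t)=\exp(-1/t)$ for $0<t\le1/2$, and extend $\psi$ by its tangent line for $t>1/2$. For $\beta$-stable $C$, problem $(\mathrm P_C)$ satisfies Assumption A with an absolute constant $L$, and the global error bound with modulus $100\beta^2$.*

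*Suppose that P ≠ NP, and consider any polynomial-time algorithm that outputs a list of pairs. There are infinitely many $\beta$-stable $C$ for which every weak $(1/16,1/2)$-pair in the list satisfies*

$$R(x)>0\qquad\text{and}\qquad\|\xi\|\ge\frac1{4R(x)\log^2(1/R(x))}.$$

*Proof.* On $(0,1/2]$, the derivative $\psi'(t)=t^{-2}\exp(-1/t)$ is increasing, Lipschitz and at most $4\exp(-2)<1$. So (2) holds, and the first statement follows from Proposition 2.

By Lemma 3, there are infinitely many $\beta$-stable $C$ for which no point of $X$ in the list has a good sign vector. Consider a weak $(1/16,1/2)$-pair in such a list, and write $R=R(x)$. By (4),

$$\psi(t)\le2R\le1/8<\exp(-2)=\psi(1/2).$$

Hence $t<1/2$, and (5) gives $\|\xi\|\psi'(t)\ge1/2$. In particular $t>0$, and so $R>0$. Since $a\log^2(1/a)$ is increasing on $(0,\exp(-2)]$,

$$\psi'(t)=\psi(t)\log^2(1/\psi(t))\le2R\log^2(1/R).\qquad\square$$

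The square on the logarithm cannot be removed. The budget $1/(a\log(1/a))$ has infinite integral at zero, so Theorem 1 attains it for every $\varepsilon\le\exp(-1)$ and every $\delta\in(0,1)$, without a CQ.

Our last result does not use Theorem 2. It allows the modulus to grow linearly with the dimension, and shows that the exponential cost of enumerating branches in Proposition 1 cannot be avoided.

**Corollary 3.** *There is a class of MPCCs with rational affine constraint functions, objective $f_{1/10}$ and $m$ complementarity pairs, satisfying Assumption A and the global error bound with modulus $O(m)$, on which it is NP-hard to find a weak $(2^{-m},1/2)$-pair with $\|\xi\|\le2^{m-2}$. Under the exponential time hypothesis, no algorithm finds such a pair in time $2^{o(m)}$.*

*Proof.* Satisfiability of 3CNF formulas with a bounded number of occurrences per variable is NP-hard. Under the exponential time hypothesis it cannot be decided in time $2^{o(M)}$, where $M$ is the number of clauses. This follows from the sparsification lemma [10] and the usual linear-size reduction of occurrences.

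Put $\alpha=1/M$. Every satisfiable formula is $\alpha$-stable, and every assignment of an unsatisfiable formula violates at least $\alpha M$ clauses. Lemma 1 therefore applies with $\beta=O(\sqrt M)$ and $M\le m\le20M$.

Use the construction of Corollary 1 with this $\beta$, with $\gamma=\delta=1/2$ and with $\varepsilon=2^{-m}$. The instance has polynomial size, and for a satisfiable formula its modulus is $500\beta^2=O(m)$. A pair as in the statement has a good sign vector, so it decides satisfiability as in Lemma 3. □

## 5 Final remarks

In the worst case, an error bound with a sufficiently large constant modulus gives a polynomial-time method essentially no advantage in controlling MPCC multipliers. The threshold $\int_0^\varepsilon b=1-\delta$ is attained from one side by a method that uses no CQ. Unless P = NP, it cannot be improved by a fixed factor $1-\gamma$ under a global error bound with modulus $O(1/\gamma)$. This applies to the Guo–Deng method and to every polynomial-time modification of it, whatever the inner solver, multiplier update or restoration procedure. The proof of Lemma 3 also covers randomized methods, with the conclusion NP = RP.

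The lower bounds are worst-case statements about what can be computed in a limited time. They do not prevent the multipliers from eventually becoming small on a fixed instance, since its $2^m$ branches can be enumerated. They also do not cover the case $\int_0^\varepsilon b=1-\delta$.

Two quantitative questions remain. The constant $\beta$ comes from a probabilistically checkable proof and is large, and we do not know the smallest modulus for which Corollary 1 holds with, say, $\gamma=1/2$. We also do not know whether the modulus must grow as $\gamma$ tends to zero.
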